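# Minimizing Convex Polynomials of Fixed Degree with Polylogarithmically Many Hessian Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how rarely the Hessian matrix needs to be evaluated when minimizing a convex polynomial in $n$ variables, of fixed even degree $D\ge4$, that has bounded level sets and is known only through evaluations. Given bounds on the size of the initial level set and on the variation of the function around it, a randomized method is defined that, with high probability, halves an error bound in every cycle. A cycle uses polylogarithmically many Hessians and, up to polylogarithmic factors, $n^{(D-2)/(3D-2)}$ function and gradient values. The Hessian may be singular at the solution. We also prove that, for an accuracy polynomially small in $n$, every randomized method needs $\Omega(n^{(D-3)/(3D+1)})$ evaluations in the worst case, even if each of them includes the Hessian. Deterministic methods need $\lfloor n/2\rfloor$. The two exponents differ by less than $2/(3D)$ and tend to $1/3$ as $D$ grows. All the bounds count evaluations in exact arithmetic.

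**Key Words.** Newton-type methods, periodic Hessian evaluation, convex polynomials, global linear convergence, lower complexity bounds.

## 1. Introduction

Let $D\ge4$ be a fixed even integer and let $n\ge2$. The problem studied here is

$$\min_{x\in R^n}f(x),\tag{1}$$

where $f$ is a convex polynomial of degree at most $D$, with gradient $g(x)$ and Hessian $H(x)$. We can evaluate $f$, $g$, and $H$, but the coefficients of $f$ are not available. Given a starting point $z_0$, we assume that $\Omega_0=\{x:f(x)\le f(z_0)\}$ is bounded. We fix a minimizer $x^*$, write $f^*=f(x^*)$, and suppose that positive numbers $R,V$ are known such that

$$\operatorname{diam}\Omega_0\le R,\qquad \max_{\|h\|\le R}f(z_0+h)-f^*\le V.\tag{2}$$

In the Shamanskii variant of the Newton method (Refs. 1–2), one Hessian serves for $p$ steps, and such a cycle has order $p+1$ near a nondegenerate minimizer. Lampariello and Sciandrone (Ref. 3) globalized this method and gave an adaptive rule for reevaluating the Hessian. Their aim was to save Hessians at a small cost in speed. Their analysis does not quantify this cost far from the solution, or at a solution with singular Hessian.

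Such trade-offs have since been studied for functions with Lipschitz continuous Hessian (Refs. 4–7). There, the global bounds involve powers of the required accuracy, and a longer period is paid for with more gradients.

The experiments of Ref. 3 suggest another class. In their Table 1, the two largest relative time savings for $n=400$ occur on the variably dimensioned function and on the Oren function. Both are convex quartics, and the Hessian of the second vanishes at the solution.

Convex polynomials also arise as subproblems of tensor methods, and Nesterov (Ref. 8) noted the lack of methods designed for them. Problem (1) can be solved approximately in polynomial time by the ellipsoid method (Ref. 9). Cutting plane methods need about $n$ gradients for each halving of the error (Ref. 10). Better bounds are known for special structures. For $\ell_D$ regression, about $n^{(D-2)/(3D-2)}$ linear systems with varying matrices suffice (Refs. 11–12). Structured quartics are treated in Refs. 13–14. These methods use an explicit representation of $f$.

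We show that the exponent known for regression can be attained for every $f$ as above, and with very few Hessians. With probability $1-\beta$, our method reaches $f(x)-f^*\le\epsilon$ in $\nu=O(\log(nV/\epsilon))$ cycles. With $t=O(\log(n\nu/\beta))$, a cycle uses

$$t^{O(1)}\ \text{Hessians}\qquad\text{and}\qquad t^{O(1)}n^{(D-2)/(3D-2)}\ \text{function and gradient values},$$

where the hidden constants depend only on $D$ (Proposition 4.1).

We also prove that, already for $V/\epsilon=n^{O(1)}$, randomized methods need $\Omega(n^{(D-3)/(3D+1)})$ evaluations and deterministic methods need $\lfloor n/2\rfloor$, even with a Hessian at every point (Propositions 4.2 and 4.3). Thus, evaluating the Hessian at every iteration can lower the exponent only by less than $2/(3D)$. With no Hessians, order $n$ gradients are needed already for quadratics (Ref. 15).

The main new tool is a concentration theorem for the Hessian of a convex polynomial at Gaussian points (Propositions 3.1 and 3.2). Several other ideas have earlier sources:

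- The rank-one correction in Section 2 is that of the online Newton step (Ref. 16), and searches over small subspaces go back to Ref. 10.
- Reference points at several time scales were used for matrix games in Ref. 17.
- The potential in Section 3 is that of Gaussian variational approximation (Ref. 18). The resulting matrix replaces the Lewis weights of Refs. 12 and 14.
- The lower bounds use a chain function as in Ref. 8. Hiding vectors in Gaussian noise follows Ref. 19.

## 2. Stabilization Algorithm for a Frozen Matrix

All polynomials below have degree at most $D$. The letters $C,c$, with or without subscripts, denote positive constants depending only on $D$. The symbols $\xi,\xi',\xi_1,\ldots$ denote independent standard Gaussian vectors. Projectors are orthogonal, and $r(P)$ is the rank of $P$.

We use the Markov inequality in the following form. If a univariate polynomial satisfies $0\le q\le M$ on an interval of length $l$, then on that interval

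$$|q'|\le D^2M/l.\tag{3}$$

For a vector $h$ and a matrix $U$ with $n$ rows, define

$$b_x(h)=f(x+h)-f(x)-g(x)^Th,\qquad \Phi(x,U)=\mathbb E\,b_x(U\xi)=\mathbb Ef(x+U\xi)-f(x).$$

By the Jensen inequality, $\Phi(x,U)$ is a nondecreasing function of $UU^T$. The second inequality in (i) below is known from Ref. 20.

**Proposition 2.1.** Every convex polynomial has the following properties:

(i) $b_x(sh)\le C|s|^Db_x(h)$ for $|s|\ge1$, and $h^TH(x)h\le Cb_x(h)$;

(ii) $b_y(h)\le C[b_x(h)+b_x(y-x)]$, and hence $b_y(x-y)\le Cb_x(y-x)$;

(iii) if the columns of $U$ are partitioned into blocks $U_j$, then $\sum_j\Phi(x,U_j)\le D^2\Phi(x,U)$.

**Proof.** On $[0,1]$, the polynomial $s\mapsto b_x(sh)$ lies between $0$ and $b_x(h)$. Its coefficients are therefore bounded in modulus by $Cb_x(h)$, which gives (i).

For (ii), put $w=y-x$. By convexity,

$$b_y(h)\le b_y(h)+b_y(-h)=b_x(w+h)+b_x(w-h)-2b_x(w)\le b_x(2w)+\tfrac12[b_x(2h)+b_x(-2h)],$$

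and (i) applies.

For (iii), let $\chi_j$ be independent Bernoulli variables with mean $s$, and put $q(s)=\mathbb Eb_x(\sum_j\chi_jU_j\xi_j)$. A monomial involves at most $D$ of the $\chi_j$, so $q$ is a polynomial of degree at most $D$. We have $q'(0)=\sum_j\Phi(x,U_j)$ and $0\le q\le\Phi(x,U)$ on $[0,1]$. Now use (3). □

Taking $x^*$ as the base point and using (i), (ii), and convexity, we obtain

$$b_x(y-z)\le C\Delta,\qquad\text{whenever }f(x),f(y),f(z)\le f^*+\Delta.\tag{4}$$

We now describe $p=2^L$ iterations, $L\ge1$, that use a given positive-definite matrix $B$ and no further second derivatives. For $k\ge1$, let $\pi(k)$ be $k$ minus the largest power of two dividing $k$.

**Subspace Search Algorithm (Algorithm SS)**

Data. $x_0\in\Omega_0$, $B\succ0$, $\Delta>0$, $\alpha>0$, $p=2^L$.

Step 0. Set $k=0$, $M_0=B$, $v_0=x_0$, and $\gamma=\alpha D^2\Delta$.

Step 1. Compute $g_k=g(x_k)$ and set
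$$M_{k+1}=M_k+\alpha g_kg_k^T,\qquad d_k=-M_{k+1}^{-1}g_k,\qquad v_{k+1}=v_k+\gamma d_k.$$

Step 2. Let $x_{k+1}$ minimize $f$ on the affine hull of $x_k$, $x_k+d_k$, $v_{k+1}$, and $x_{\pi(k+1)}$.

Step 3. Increase $k$ by one. If $k=p$, stop; otherwise, return to Step 1.

The function minimized at Step 2 is a polynomial in at most three variables. It is determined by $\binom{D+3}{3}$ values of $f$, so its minimization needs no other evaluations. The values $f(x_k)$ are nonincreasing, and

$$g_k^T(v_k-x_k)=0\quad(k\ge0),\qquad g_k^T(x_{\pi(k)}-x_k)=0\quad(k\ge1).\tag{5}$$

For some numbers $\kappa$ and $Z$, we assume that:

(a) $f(x_0)-f^*\le\Delta$;

(b) $\Phi(x_0,U)\le\kappa\Delta$ for every $n\times p$ matrix $U$ with $UU^T\preceq B^{-1}$;

(c) $(x_0-x^*)^TB(x_0-x^*)\le Z$.

Condition (b) concerns only $x_0$. The next result transfers it to the whole cycle.

**Proposition 2.2.** Assume (a) and (b), and let $\sum_{k<p}u_ku_k^T\preceq B^{-1}$. Then

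$$\Delta+\sum_{k<p}b_{x_k}(-u_k)\le W\Delta,\qquad W=C_1(\kappa+L^D).$$

**Proof.** For an index set $\mathcal I$, let $U_{\mathcal I}$ have the columns $u_k$, $k\in\mathcal I$. Let $\Psi(x,\mathcal I)$ be the maximum of $\sum_j\Phi(x,U_{\mathcal I_j})$ over the partitions of $\mathcal I$. Then $\Psi$ is superadditive on disjoint sets. By Proposition 2.1(iii), it lies between $\Phi(x,U_{\mathcal I})$ and $D^2\Phi(x,U_{\mathcal I})$.

Take a partition attaining $\Psi(y,\mathcal I)$, and put $q(s)=\sum_j\Phi(x+s(y-x),U_{\mathcal I_j})$. On $[0,L]$, Proposition 2.1 gives

$$0\le q\le C[\Psi(x,\mathcal I)+L^Db_x(y-x)].$$

Since $q(0)\le\Psi(x,\mathcal I)$, it follows from (3) that

$$\Psi(y,\mathcal I)=q(1)\le(1+C/L)\Psi(x,\mathcal I)+CL^{D-1}b_x(y-x).\tag{6}$$

Divide $\{0,\ldots,p-1\}$ into consecutive intervals $\mathcal I$ of length $2^j$, and let $S_j=\sum_{\mathcal I}\Psi(x_{\min\mathcal I},\mathcal I)$. If the second half of such an interval starts at $k$, then the interval starts at $\pi(k)$. By Proposition 2.1(ii) and (5),

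$$b_{x_{\pi(k)}}(x_k-x_{\pi(k)})\le Cb_{x_k}(x_{\pi(k)}-x_k)=C[f(x_{\pi(k)})-f(x_k)].$$

For fixed $j$, these differences of function values sum to at most $\Delta$. Applying (6) to the second halves and then using superadditivity, we get

$$S_{j-1}\le(1+C/L)S_j+CL^{D-1}\Delta.$$

By (b), $S_L\le D^2\kappa\Delta$. Hence,

$$\sum_k\Phi(x_k,u_k)=S_0\le C(\kappa+L^D)\Delta.$$

Finally, $\Phi(x,u)\ge c\,b_x(-u)$, because a standard Gaussian scalar is below $-1$ with a fixed positive probability. □

**Proposition 2.3.** Assume (a)–(c), and let

$$\sqrt\alpha=p/(4D^2W\Delta),\qquad p^3>64D^2W^2Z.\tag{7}$$

Then $f(x_p)-f^*\le\Delta/2$.

**Proof.** Define

$$\sigma_k=\alpha g_k^TM_k^{-1}g_k,\qquad \theta_k=\frac{\sigma_k}{1+\sigma_k},\qquad u_k=\Big(\frac{\alpha}{1+\sigma_k}\Big)^{1/2}M_k^{-1}g_k.$$

The Sherman–Morrison formula gives $u_ku_k^T=M_k^{-1}-M_{k+1}^{-1}$ and $\theta_k=\alpha g_k^TM_{k+1}^{-1}g_k$. It also shows that $u_k$ is parallel to $d_k$. Therefore,

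$$\theta_k/\sqrt\alpha\le g_k^Tu_k\le f(x_k)-f(x_{k+1})+b_{x_k}(-u_k).$$

Since $\sum_ku_ku_k^T\preceq B^{-1}$, Proposition 2.2 yields

$$\sum_k\theta_k\le\sqrt\alpha\,W\Delta=p/(4D^2).\tag{8}$$

Suppose that $f(x_p)-f^*>\Delta/2$. Put $e_k=v_k-x^*$ and $\lambda_k=g_k^Te_k$. By (5), $\lambda_k=g_k^T(x_k-x^*)$. Convexity gives $\lambda_k\ge\Delta/2$, and (3) on the segment from $x^*$ to $x_k$ gives $\lambda_k\le D^2\Delta$. Thus, $\alpha\lambda_k\le\gamma$ and

$$e_{k+1}^TM_{k+1}e_{k+1}-e_k^TM_ke_k=\alpha\lambda_k^2-2\gamma\lambda_k+\gamma^2\theta_k/\alpha\le-\gamma\Delta(1/2-D^2\theta_k).$$

Summing and using (c) and (8), we obtain

$$Z\ge\gamma\Delta p/4=p^3/(64D^2W^2),$$

contrary to (7). □

These proofs remain valid if the affine set at Step 2 is enlarged. In particular, with one more Hessian per cycle, we may include the Shamanskii point $x_k-H(x_0)^{-1}g_k$ whenever it is defined. If $H(x^*)\succ0$, then $f(x)-f^*$ is comparable to $\|x-x^*\|^2$ near $x^*$, so the cycle inherits the local order $p+1$.

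## 3. Adaptive Algorithm for Hessian Evaluation

To construct $B$, we use Hessians at random points. In this section, $F$ is any convex polynomial, $b^F$ and $\Phi^F$ are the associated quantities, and

$$G=\mathbb E\nabla^2F(\xi),\qquad \ell=\log(2n).$$

For a projector $P$, the polynomial $\psi(s)=\mathbb EF((I-P+sP)\xi)$ is even and convex. Gaussian integration by parts gives $\psi'(1)=\operatorname{tr}PG$. From convexity, (3), and Proposition 2.1(i), we obtain

$$\psi(1)-\psi(0)\le\operatorname{tr}PG\le D^2[\psi(1)-\psi(0)],\qquad \psi(2)-\psi(0)\le C\operatorname{tr}PG,\tag{9}$$

$$0\le\psi''\le D^2\operatorname{tr}PG\quad\text{on }[0,1].\tag{10}$$

We need three known inequalities. Let $X(\xi)$ be a polynomial with values in a finite-dimensional normed space, and write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Let $\zeta_i$ be further independent standard Gaussian scalars.

(F1) $\|X-\mathbb EX\|_{L^2}\le(\pi/2)\|\sum_i\zeta_i\partial_iX(\xi)\|_{L^2}$ (Ref. 21, Theorem 2.2).

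(F2) For symmetric $n\times n$ matrices $S_i$, in the spectral norm, $\mathbb E\|\sum_i\zeta_iS_i\|^2\le C\ell\,\|\sum_iS_i^2\|$ (Ref. 22, Section 4).

(F3) For $t\ge1$, $\|X\|\le Ct^{D/2}\,\mathbb E\|X\|$ with probability at least $1-e^{-t}$ (Ref. 23, Section 3.2).

The next result implies that the Hessian at a Gaussian point is rarely much larger in norm than its mean. This fails for general positive-semidefinite matrix polynomials, as $\xi\xi^T$ shows.

**Proposition 3.1.** Let $X(y)=\max_{P\ne0}\Phi^F(y,P)/r(P)$, where $P$ ranges over the projectors. Then

$$\|X(\xi)\|_{L^2}\le C\ell^D\|G\|.$$

**Proof.** For a unit vector $v$, let $T_v=\mathbb E\,\partial_v\nabla^2F(\xi)$. Integration by parts and the symmetry of third derivatives give

$$\operatorname{tr}PT_v=\mathbb E\,v^T\nabla^2F(\xi)P\xi.$$

By the Cauchy–Schwarz inequality and (10),

$$(\operatorname{tr}PT_v)^2\le(v^TGv)\,\psi''(1)\le D^2r(P)\|G\|^2.$$

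Hence, the $j$th largest eigenvalue of each of $T_v$ and $-T_v$ is at most $D\|G\|/\sqrt j$. In the Frobenius norm, we get

$$\|T_v\|_{\rm Fr}^2\le C\ell\|G\|^2.\tag{11}$$

For $0\le\rho\le1/2$, put $\sigma=(1-\rho^2)^{1/2}$ and $G_\rho(y)=\mathbb E\nabla^2F(\rho y+\sigma\xi')$. Applying (11) to $h\mapsto F(\rho y+\sigma h)$ gives

$$v^T\sum_i(\partial_iG_\rho(y))^2v=\rho^2\|\mathbb E\,\partial_v\nabla^2F(\rho y+\sigma\xi')\|_{\rm Fr}^2\le C\rho^2\ell\|G_\rho(y)\|^2.$$

The mean of $G_\rho(\xi)$ is $G$. Thus, (F1) and (F2) imply

$$\|G_\rho\|_{L^2}\le\|G\|+C\rho\ell\,\|G_\rho\|_{L^2}.$$

Consequently,

$$\|G_\rho\|_{L^2}\le2\|G\|,\qquad 0\le\rho\le c/\ell.\tag{12}$$

Now fix $y$ and $P$, and let $\phi(\rho)=\mathbb E\,\Phi^F(\rho y+\sigma\xi',P)$ for $\rho\in[0,1]$. Only even powers of $\sigma$ survive the expectation. Therefore, $\phi$ is a polynomial of degree at most $D$, with $\phi(1)=\Phi^F(y,P)$.

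If $\psi$ is formed from $h\mapsto F(\rho y+\sigma h)$, then $\phi(\rho)=\psi(\sqrt{1+\sigma^{-2}})-\psi(1)$. For $\rho\le1/2$, (9) gives

$$0\le\phi(\rho)\le Cr(P)\|G_\rho(y)\|.$$

Lagrange interpolation at $D+1$ equally spaced nodes $\rho_j$ of $[0,c/\ell]$ yields $X(y)\le C\ell^D\sum_j\|G_{\rho_j}(y)\|$. The assertion follows from (12). □

We also need an estimate that remains useful when $G$ has some very large eigenvalues.

**Proposition 3.2.** Let $K>0$ and $m\ge0$, and suppose that $\operatorname{tr}PG\le Kr(P)+m$ for all projectors $P$. Let $\hat G=N^{-1}\sum_{i=1}^N\nabla^2F(\xi_i)$. Then

$$\mathbb E\max_{P\ne0}\frac{|\operatorname{tr}P(\hat G-G)|}{Kr(P)+m}\le C\ell^{D+2}N^{-1/D}.$$

**Proof.** Fix $1\le k\le n$ and put $\Lambda=K+m/k$. Let $I-Q$ project onto the span of the $k-1$ leading eigenvectors of $G$. Then

$$\|QGQ\|\le\Lambda,\qquad \operatorname{tr}(I-Q)G\le k\Lambda.$$

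Write $\xi=z+h$ with $z=Q\xi$, and let $h'$ be an independent copy of $h$. Apply Proposition 3.1 to $\tilde F(z)=\mathbb E_{h'}F(z+h')$ on the range of $Q$. The resulting variable $X=X(z)$ satisfies $\|X\|_{L^2}\le C\ell^D\Lambda$. Also let $Y=\mathbb E_{h'}b^F_{z+h'}(h-h')$. Integration by parts gives

$$\mathbb EY=\operatorname{tr}(I-Q)G\le k\Lambda.$$

For every projector $P\preceq Q$ and every $s\ge1$, Proposition 2.1 gives

$$s^2\operatorname{tr}P\nabla^2F(\xi)\le C\Phi^F(z+h,sP)\le C[\Phi^{\tilde F}(z,sP)+Y]\le C[s^Dr(P)X+Y].$$

Truncate the eigenvalues of $Q\nabla^2F(\xi)Q$ at the level $Cs^{D-2}X$. Taking for $P$ the spectral projector above this level, we obtain

$$Q\nabla^2F(\xi)Q=S'+S'',\qquad \|S'\|\le Cs^{D-2}X,\qquad S''\succeq0,\qquad \operatorname{tr}S''\le CY/s^2.$$

By symmetrization and (F2), the centered average of $N$ independent copies of $S'$ has expected spectral norm at most $C(\ell/N)^{1/2}s^{D-2}\ell^D\Lambda$. The corresponding average for $S''$ has expected nuclear norm at most $Ck\Lambda/s^2$.

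Choose $s=N^{1/(2D)}$. Then the $k$th singular value of $Q(\hat G-G)Q$ has expectation at most $C\ell^{D+1}N^{-1/D}\Lambda$. This matrix differs from $\hat G-G$ by a matrix of rank at most $2(k-1)$. Taking $k=\lceil j/3\rceil$, we find that the singular values $\sigma_j$ of $\hat G-G$ satisfy

$$\mathbb E\sigma_j\le C\ell^{D+1}N^{-1/D}(K+m/j).$$

The maximum in the statement is at most $\sum_{j\le n}\sigma_j/(Kj+m)$. Summing the harmonic series completes the proof. □

For a nonsingular matrix $A$, let $G(A)=A^T\mathbb E[\nabla^2F(A\xi)]A$. The following algorithm contracts $A$ in the directions where the sampled curvature is large. A test decides when to tighten the tolerance.

**Adaptive Hessian Algorithm (Algorithm AH)**

Data. A convex polynomial $F$, a nonsingular matrix $A$, and positive integers $J,N$.

Step 0. Set $j=0$, $\delta=1/(4J)$, and $\eta=\delta/(2D^2)$.

Step 1. Set $K=1+j/J$ and $m=2^{J-j}$. With new Gaussian vectors, compute
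$$\hat H=N^{-1}\sum_{i=1}^N\nabla^2F(A\xi_i),\qquad \hat G=A^T\hat HA.$$

Step 2. Let $P$ be the spectral projector of $\hat G$ for the eigenvalues above $K+3\delta$. If $\operatorname{tr}P\hat G>(K+3\delta)r(P)+m/4$, replace $A$ by $A(I-\eta P)$. Otherwise, increase $j$ by one.

Step 3. If $j=J$, or if Step 1 has been executed $J(1+16/\eta)$ times, return $\bar A=A$. Otherwise, go to Step 1.

**Proposition 3.3.** Suppose that the initial matrix $A$ satisfies $D^2\Phi^F(0,A)\le2^J$. Let $t\ge\max\{J,\ell,C\}$ and $N\ge t^{3D^2}$. With probability at least $1-CJ^2e^{-t}$:

(i) $\operatorname{tr}PG(\bar A)\le3r(P)$ for all projectors $P$;

(ii) for all $v\in R^n$ and $s\ge1$,
$$\|\bar A^{-1}v\|^2\le\|A^{-1}v\|^2+Ct^{D/2+1}[s^{D-2}b_0^F(v)+s^{-2}2^J].$$

**Proof.** The function $\mathcal E(A)=\Phi^F(0,A)$ is convex in $A$. It never increases during the algorithm, because $AA^T$ does not. Call an execution of Step 1 accurate if

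$$|\operatorname{tr}Q(\hat G-G(A))|\le\delta r(Q)+m/8\quad\text{for all projectors }Q,\tag{13}$$

$$N^{-1}\sum_ib_0^F(A\xi_i)\le Ct^{D/2}2^J.\tag{14}$$

Suppose that all executions so far have been accurate. Then stage $j$ starts with a matrix $A_j$ such that

$$\operatorname{tr}QG(A_j)\le Kr(Q)+m\quad\text{for all projectors }Q.\tag{15}$$

For $j=0$, this follows from (9) with $P=I$. When a stage ends, the test at Step 2 and (13) give $\operatorname{tr}QG(A)\le(K+4\delta)r(Q)+3m/8$, which implies (15) for the next stage.

Within stage $j$, consider the potential $\Xi(A)=\mathcal E(A)-K\log|\det A|$. We claim that

$$\Xi(A_jS)\ge\Xi(A_j)-m\quad\text{for every nonsingular }S\text{ with }\|S\|\le1.\tag{16}$$

Since $\Xi(A)$ depends only on $AA^T$, we may assume that $0\prec S\preceq I$. Then $I-S$ is a convex combination of projectors. Convexity of $\mathcal E$ and (15) give

$$\mathcal E(A_j)-\mathcal E(A_jS)\le\operatorname{tr}(I-S)G(A_j)\le K\operatorname{tr}(I-S)+m\le-K\log\det S+m,$$

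which proves (16).

Next, let $Q$ be a projector with $w=\operatorname{tr}QG(A)-(K+2\delta)r(Q)\ge0$. Using (10), the bound $K+2\delta\le2$, and the value of $\eta$, we have

$$\Xi(A)-\Xi(A(I-\eta Q))\ge\eta(1-D^2\eta)\operatorname{tr}QG(A)-K\eta(1+\eta)r(Q)\ge\eta w/2.\tag{17}$$

By (13), every update has $w>m/8$. Thus, $\Xi$ decreases, and (16) allows fewer than $16/\eta$ updates in a stage.

Moreover, (16) and (17) imply $w\le2m/\eta$ for every $Q$. The current matrix therefore satisfies

$$\operatorname{tr}QG(A)\le2r(Q)+2m/\eta.$$

Apply Proposition 3.2 to $h\mapsto F(Ah)$, and then apply (F3). Since $Ct^{D/2}\ell^{D+2}N^{-1/D}\le\eta/16$, the next execution satisfies (13) with conditional probability at least $1-e^{-t}$. By (F3), the same is true of (14). Hence, all executions are accurate with the stated probability. In that event, the algorithm reaches $j=J$, and (15) with $K=2$ and $m=1$ gives (i).

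For (ii), note that $P\preceq\hat G$ at Step 2 and that $(1-\eta)^{-2}\le1+3\eta$. An update therefore increases $\|A^{-1}v\|^2$ by at most $3\eta\,v^T\hat Hv$. By Proposition 2.1,

$$v^T\nabla^2F(y)v\le Cs^{-2}b_y^F(sv)\le C[s^{D-2}b_0^F(v)+s^{-2}b_0^F(y)].$$

Now use (14) and sum over at most $16J/\eta$ updates. □

## 4. Complexity Results for Convex Polynomials

### 4.1. Upper Bound

By (2), $b_{z_0}(h)\le b_{z_0}(h)+b_{z_0}(-h)\le2V$ for $\|h\|\le R$. By Proposition 2.1(i), a number $\Delta_0=C_0n^{D/2}V$ with $C_0\ge1$ bounds both $f(z_0)-f^*$ and $\Phi(z_0,RI)$.

Given $\epsilon\in(0,V)$ and $\beta\in(0,1)$, set

$$\nu=\lceil\log_2(\Delta_0/\epsilon)\rceil,\qquad t=C_4\log(n\nu/\beta),\qquad N=\lceil t^{3D^2}\rceil.$$

Let $p=2^L$ be the least power of two not smaller than $t^{2D}n^{(D-2)/(3D-2)}$, and set

$$J=\lceil\log_2(D^3C_2(n+p))\rceil,\qquad Z=C_3t^{D/2+1}(n+p)^{1-2/D}p^{2/D}.$$

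The constants $\kappa,C_2,C_3,C_4$ depend only on $D$. They are chosen sufficiently large, in this order, in the proof below.

**Periodic Hessian Algorithm (Algorithm PH)**

Data. $z_0,R,V,\epsilon,\beta$.

Step 0. Set $i=0$ and $A_0=RI$.

Step 1. Set $\Delta_i=2^{-i}\Delta_0$. Compute $\bar A_i$ by applying Algorithm AH to $A_i$ and
$$F(h)=(p/\Delta_i)\sum_{j=1}^Df(z_i+(j/D)h).$$

Step 2. Apply Algorithm SS with $x_0=z_i$, $B=(\bar A_i\bar A_i^T)^{-1}$, $\Delta=\Delta_i$, and $\alpha$ as in (7).

Step 3. Set $z_{i+1}=x_p$ and $A_{i+1}=2\bar A_i$. Increase $i$ by one. If $i=\nu$, stop; otherwise, return to Step 1.

The main result is as follows.

**Proposition 4.1.** Let $f$ be a convex polynomial of degree at most $D$ satisfying (2). With probability at least $1-\beta$, Algorithm PH gives $f(z_i)-f^*\le2^{-i}\Delta_0$ for all $i\le\nu$, and hence $f(z_\nu)-f^*\le\epsilon$. Each cycle uses at most

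$$Ct^{3D^2+2}\ \text{Hessian evaluations}$$

and at most

$$Ct^{2D}n^{(D-2)/(3D-2)}\ \text{function and gradient evaluations}.$$

**Proof.** The counts follow from the definitions, since one Hessian of $F$ requires $D$ Hessians of $f$. For $C_4$ large, we have $t\ge\max\{J,L,\ell,C\}$ and $C\nu J^2e^{-t}\le\beta$.

We prove the following statements by induction, as long as the conclusions of Proposition 3.3 hold in each cycle:

$$f(z_i)-f^*\le\Delta_i,\qquad \Phi(z_i,A_i)\le C_2(n+p)\Delta_i/p,\tag{18}$$

$$\|A_i^{-1}(y-x^*)\|^2\le Z/2\quad\text{whenever }f(y)\le f(z_i).\tag{19}$$

They hold for $i=0$. If they hold for $i$, then $\Phi^F(0,A_i)\le DC_2(n+p)$, so Proposition 3.3 applies. Condition (a) is part of (18).

To verify (b), fix a projector $P$ and define

$$q(s)=\mathbb E\,\Phi(z_i+s\bar A_i(I-P)\xi',\ \bar A_iP).$$

This is a nonnegative polynomial of degree at most $D-2$. Interpolation gives $q(0)\le C\sum_{j=1}^Dq(j/D)$. Form $\psi$ from $h\mapsto F(\bar A_ih)$. By Proposition 2.1(i),

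$$\psi(1)-\psi(0)=\frac p{\Delta_i}\sum_{j=1}^D\mathbb E\,\Phi\Big(z_i+\frac jD\bar A_i(I-P)\xi',\ \frac jD\bar A_iP\Big)\ge\frac{cp}{\Delta_i}\sum_{j=1}^Dq(j/D).$$

By (9) and Proposition 3.3(i), the left-hand side is at most $3r(P)$. Hence,

$$\Phi(z_i,\bar A_iP)\le\kappa\,r(P)\Delta_i/p,\tag{20}$$

where $\kappa$ depends only on $D$. If $U$ is as in (b), let $P$ project onto the range of $\bar A_i^{-1}U$. Then $r(P)\le p$ and $UU^T\preceq\bar A_iP\bar A_i^T$. Thus, (20) implies (b).

If $f(y)\le f(z_i)$, then (4) gives $b_0^F(y-x^*)\le Cp$. Use (19) and Proposition 3.3(ii) with $s^D=(n+p)/p$. For $C_3$ large, we get

$$\|\bar A_i^{-1}(y-x^*)\|^2\le Z.$$

This proves (c), and also (19) for $i+1$.

Since $W\le Ct^D$, the choice of $p$ gives

$$64D^2W^2Z\le Ct^{5D/2+1}(n^{1-2/D}p^{2/D}+p)\le Ct^{1-3D/2}p^3<p^3$$

for $C_4$ large. Proposition 2.3 now yields $f(z_{i+1})-f^*\le\Delta_{i+1}$.

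Finally, Proposition 2.1, (4), and (20) with $P=I$ give

$$\Phi(z_{i+1},2\bar A_i)\le C[\Phi(z_i,\bar A_i)+b_{z_i}(z_{i+1}-z_i)]\le C(\kappa n/p+1)\Delta_i.$$

The constants here do not depend on $C_2$, so (18) holds for $i+1$ if $C_2$ is large. A union bound over the cycles completes the proof. □

### 4.2. Lower Bounds

In this subsection, every evaluation returns $f(x)$, $g(x)$, and $H(x)$. A method may choose its points arbitrarily from the previous answers. Given $q_1,\ldots,q_m\in R^n$, put $q_{m+1}=0$ and $a_i=q_i-q_{i+1}$, and define

$$f_0(x)=\sum_{i=1}^m\big[(a_i^Tx)^D/D-a_i^Tx\big]+\mu\|x\|^D.\tag{21}$$

The linear terms sum to $-q_1^Tx$. Each bracket has minimum $-(1-1/D)$, attained when $a_i^Tx=1$. The classical adversary argument of Ref. 10 shows that Proposition 4.1 requires randomization.

**Proposition 4.2.** For every deterministic method using fewer than $\lfloor n/2\rfloor$ evaluations, there is a convex polynomial of degree $D$ satisfying (2), with $z_0=0$ and known $R,V\le n^C$, on which the error exceeds $1/2$.

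**Proof.** Take $f=f_0$ with $m=\lfloor n/2\rfloor$ and $\mu=m^{-3D/2}/8$. Regard the output as the $m$th query $x_m$. After receiving $x_k$, choose a unit vector $q_k$ orthogonal to $q_1,\ldots,q_{k-1}$ and $x_1,\ldots,x_k$. Then $a_i^Tx_k=0$ for $i\ge k$. Since $D\ge4$, the answer at $x_k$ depends only on $q_1,\ldots,q_k$, so the construction is consistent.

We have $f(x_m)\ge-(m-1)(1-1/D)$. At $\sum_i(m-i+1)q_i$, the value is at most $-m(1-1/D)+1/8$. The error is therefore at least $5/8$. On $\Omega_0$, we have $\mu\|x\|^D\le m$, which gives the bounds on $R$ and $V$. □

For randomized methods, we hide the chain in a random polynomial small enough to preserve convexity.

**Proposition 4.3.** For $n$ sufficiently large, there are $R,V\le n^C$ with the following property. Suppose that a randomized method attains an error at most $1$, with probability at least $2/3$, on every convex polynomial of degree $D$ satisfying (2) with $z_0=0$. Then it needs at least $cn^{(D-3)/(3D+1)}$ evaluations in the worst case.

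**Proof.** Let $N=\lfloor c_0n^{(D-3)/(3D+1)}\rfloor$ and $m=4N$. Suppose that the method evaluates at $x_1,\ldots,x_{N-1}$ and returns $x_N$. We bound its success probability on a random instance. For this purpose, we may fix its random choices.

*The instance.* Let the $q_i$ be independent centered Gaussian vectors with covariance $I/n$. Let $\Gamma$ be an independent standard Gaussian element of the space of symmetric tensors of order $D$, with the Frobenius inner product. Set

$$f(x)=f_0(x)+\tau\langle\Gamma,x^{\otimes D}\rangle,\qquad \mu=2^{-D-3}m^{1-3D/2},\qquad \tau=c_1\mu/\sqrt n.$$

Gaussian tail bounds on nets of the unit spheres show that two properties hold together with probability at least $0.95$, for $n$ large. First, the singular values of $[q_1,\ldots,q_m]$ lie in $[1/2,2]$. Second, $|\langle\Gamma,u_1\otimes\cdots\otimes u_D\rangle|\le C\sqrt n$ for all unit vectors $u_j$. Call such an instance regular.

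The Hessian of $\|x\|^D$ is at least $D\|x\|^{D-2}I$. Thus, for $c_1$ small, a regular instance is convex, and

$$\tfrac12\mu\|x\|^D\le\mu\|x\|^D+\tau\langle\Gamma,x^{\otimes D}\rangle\le2\mu\|x\|^D.$$

Hence, $\|x\|\le Cm^{3/2}$ on $\Omega_0$, and all regular instances satisfy (2) with common $R,V\le n^C$.

The equations $a_i^Tx=1$ have a solution of norm at most $2m^{3/2}$, so $f^*\le-m/2=-2N$. On the other hand, $f(x)\ge-N-q_{N+1}^Tx$ for every $x$. Success on a regular instance therefore implies

$$\|x_N\|\le Cm^{3/2},\qquad q_{N+1}^Tx_N\ge N-1\ge1.\tag{22}$$

*An auxiliary experiment.* Put $S=D^{-1}\sum_ia_i^{\otimes D}$. Let $\Pi_k$ project onto the span of the symmetrized tensors $x_j^{\otimes(D-2)}\otimes u\otimes v$, with $j\le k$ and $u,v\in R^n$. Set $\Pi_0=0$.

We give the method $q_1$ and, as its $k$th answer, $(\Pi_k-\Pi_{k-1})(S+\tau\Gamma)$. These data determine all the values, gradients, and Hessians requested. In the auxiliary experiment, we replace $S$ in the $k$th answer by

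$$S_k=S-D^{-1}\sum_{i>k}w_i,\qquad w_i=a_i^{\otimes D}-\mathbb Ea_i^{\otimes D}.$$

The method is extended arbitrarily to answers on which it is undefined. In this experiment, $x_k$ depends only on $\Gamma$ and $q_1,\ldots,q_k$. By the Chebyshev inequality, (22) then has probability at most $Cm^3/n=o(1)$.

Condition on all the $q_i$ and on the previous answers. In both experiments, the $k$th answer is Gaussian with covariance $\tau^2(\Pi_k-\Pi_{k-1})$. The relative entropy of the auxiliary law with respect to the true law is therefore

$$\mathcal K=\frac1{2\tau^2}\sum_{k<N}\mathbb E\|(\Pi_k-\Pi_{k-1})(S-S_k)\|^2,$$

where the expectation refers to the auxiliary experiment.

The tensors $w_i$, $i>k$, are centered and jointly independent of $x_1,\ldots,x_k$. Also, $w_i$ and $w_j$ are independent if $|i-j|>1$. Summing the orthogonal increments in $k$, we get

$$\mathcal K\le C\tau^{-2}\sum_{i=1}^m\mathbb E\|\Pi_{\min(i,N)-1}\,a_i^{\otimes D}\|^2.\tag{23}$$

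In each term, $a_i$ is independent of the projector.

*A projection estimate.* We claim that, for fixed $x_1,\ldots,x_k$ with $k\le N$,

$$\mathbb E\|\Pi_k\xi^{\otimes D}\|^2\le CN^2n^2.\tag{24}$$

Let $\mathcal X$ be the span of these points. Write $\xi=u+v$, with $u\in\mathcal X$ and $v\perp\mathcal X$. For $l=0,1,2$, let $\mathcal W_l$ be spanned by the symmetrized products of some $x_j^{\otimes(D-2)}$ with $2-l$ vectors from a basis of $\mathcal X$. Its dimension is at most $N^{3-l}$, and each of its elements is a sum of at most $\varrho=CN^{3-l}$ rank-one tensors.

The range of $\Pi_k$ splits orthogonally according to the number $l$ of factors in $\mathcal X^\perp$. Thus,

$$\|\Pi_k\xi^{\otimes D}\|^2=\sum_{l=0}^2\binom Dl\|v\|^{2l}\sum_\Theta\langle\Theta,u^{\otimes(D-l)}\rangle^2,$$

where $\Theta$ runs through an orthonormal basis of $\mathcal W_l$. The Wick formula for Gaussian moments gives

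$$\mathbb E\langle\Theta,u^{\otimes(D-l)}\rangle^2\le C\sum_{j\ge0}\|\operatorname{tr}^j\Theta\|^2,$$

where $\operatorname{tr}^j$ contracts $j$ pairs of indices.

Each entry of $\operatorname{tr}^j\Theta$ is the trace of a matrix of rank at most $\varrho$, obtained by fixing the uncontracted indices. Its square is at most $\varrho$ times the squared Frobenius norm of that matrix. Summing over the entries gives $\|\operatorname{tr}^j\Theta\|^2\le\varrho$. Since $u$ and $v$ are independent, the left-hand side of (24) is at most $C\sum_{l=0}^2n^lN^{6-2l}$. This proves (24), because $N^2\le n$.

*Conclusion.* The covariance of $a_i$ is $I/n$ or $2I/n$. From (23) and (24),

$$\mathcal K\le C\tau^{-2}mN^2n^{2-D}\le CN^{3D+1}n^{3-D}\le Cc_0^{3D+1}.$$

For $c_0$ small, the Pinsker inequality bounds the total variation distance between the two experiments by $0.1$. For $n$ large, (22) thus has probability at most $0.2$ in the true experiment. The assumed guarantee would make this probability at least $0.95\cdot2/3$, a contradiction. □

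## 5. Conclusions

For convex polynomials of fixed degree with bounded level sets, periodic Hessian evaluation at random points gives global linear convergence, with high probability, even at singular minimizers. Polylogarithmically many Hessians suffice for each halving of the error bound. For an accuracy polynomially small in $n$, the best exponent of $n$ in the number of evaluations lies between

$$\frac{D-3}{3D+1}\qquad\text{and}\qquad\frac{D-2}{3D-2},$$

whether the Hessian is evaluated polylogarithmically often or at every point.

The exact exponent for a given degree is not determined here. For quartics, the two values are $1/13$ and $1/5$. The logarithmic powers in Proposition 4.1 are large, and the three-dimensional searches are assumed exact, so we make no claim about practical running times. Extending the results to nonconvex functions, such as the network training objectives of Ref. 3, remains open.
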